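# A Short Proof of the Interpolation Theorem for Layered Neural Networks with Increasing Sigmoids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a feedforward net with at least one hidden layer, whose activation function is a strictly increasing map of the real line onto $(-1,1)$. If the last hidden layer has $n$ neurons, the net can interpolate through any $n+1$ points with distinct inputs. Martin (1990) gave a formula for the last layer of weights that does this, provided that a certain matrix is invertible.

We prove invertibility for explicit hidden weights, without limits, determinants, or duality. Each neuron of the last hidden layer rises from $-1/2$ to $1/2$ between two consecutive inputs. Its total rise is less than 2, so the matrix of increments is strictly diagonally dominant.

Martin's measure-zero statements are also proved. In particular, if the activation function is real analytic, then almost every choice of hidden weights works for the given inputs.

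## 1. INTRODUCTION

Once the hidden weights of a layered net are fixed, making its transfer function pass through prescribed input-output pairs is a linear problem for the last layer of weights. The main theorem of Martin's report (Reference 1, Section 3) solves this problem for $m_{L-1}+1$ pairs, where $m_{L-1}$ is the width of the last hidden layer. The only difficulty is to show that the matrix of the linear system can be made invertible. Martin assumes for this purpose that the gradient of its determinant does not vanish identically. Later authors showed that no such assumption is needed, usually by letting the neurons become arbitrarily steep or by a duality argument.

Section 2 fixes the notation and states the theorem for nets with at least one hidden layer and a strictly increasing activation function onto $(-1,1)$. Section 3 contains the proof. Its one new step is that the increments of a monotone neuron are nonnegative and have a telescoping sum. A neuron that makes half of its total rise across one gap in the data therefore gives a diagonally dominant row, however many other gaps there are.

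Section 4 treats Martin's second interpolation technique, for completeness. Section 5 compares the proof with earlier ones. The closest are those of Llanas and Sainz (Reference 2) for one hidden layer and of Nguyen and Hein (Reference 3) for arbitrary depth. Novelty is claimed for the argument, not for the theorem.

## 2. NOTATION AND STATEMENT OF THE THEOREM

As in Reference 1, the activation function $S$ is a strictly increasing map of $\mathbf R$ onto $(-1,1)$. Both $S$ and $S^{-1}$ act on vectors componentwise. A net with ***architecture*** $\bar m=(m_0,\dots,m_L)$ has weights $W_l\in\mathbf R^{m_l\times m_{l-1}}$ and $\beta_l\in\mathbf R^{m_l}$ for $1\le l\le L$. The widths $m_l$ are arbitrary positive integers. We assume $L\ge2$ and write $n=m_{L-1}$.

Collect the first $L-1$ layers of weights in a vector $p\in\mathbf R^\xi$, and put $T_l(z)=S(W_lz+\beta_l)$. The output of the last hidden layer and the ***transfer function*** are, respectively,

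$$H_p=T_{L-1}\circ\cdots\circ T_1,\qquad F(x)=W_LH_p(x)+\beta_L .$$

**The Interpolation Problem.** Given a finite set $\Omega$ of pairs $(x_j,y_j)\in\mathbf R^{m_0}\times\mathbf R^{m_L}$ with distinct inputs $x_j$, find weights such that $F(x_j)=y_j$ for all $j$.

In that case $F$ ***interpolates through*** $\Omega$. The ***interpolation capacity*** $IC(\bar m)$ is the supremum of the integers $k$ such that the problem has a solution for every such set of $k$ pairs.

Fix $\Omega=\{(x_j,y_j):0\le j\le n\}$ with distinct inputs. A smaller set can always be enlarged to this size. Define

$$X(p)=\begin{bmatrix}H_p(x_0)&\cdots&H_p(x_n)\\ 1&\cdots&1\end{bmatrix},\qquad Y=[\,y_0\ \cdots\ y_n\,],\qquad \Lambda(p)=\det X(p).$$

**Theorem 2.1.** Under the assumptions above, the following hold.

(a) There is a point $p^*$, depending on the inputs but not on the outputs, such that $X(p^*)$ is invertible.

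(b) Whenever $X(p)$ is invertible, $F$ interpolates through $\Omega$ if and only if

$$[\,W_L\ \vdots\ \beta_L\,]=Y\,X(p)^{-1}. \tag{2.1}$$

Consequently $IC(\bar m)\ge m_{L-1}+1$.

(c) If $S$ is continuously differentiable, then $\nabla\Lambda$ is not identically zero, and the set $\{p:\Lambda(p)=0,\ \nabla\Lambda(p)\ne0\}$ has Lebesgue measure zero.

(d) If $S$ is real analytic, then $\Lambda$ and $\nabla\Lambda$ each vanish only on a set of measure zero. Thus Equation 2.1 applies for almost every $p$.

**Remark 2.1.** Part (b) is Proposition 3.1 and Inequality 3.1 of Reference 1. Together with (a), it gives Corollaries 3.1 and 3.2 of that report without their hypothesis on $\nabla\Lambda$. Part (c) contains Proposition 3.3. Part (d) contains the assertion about entire activation functions made without proof in Section 5 there. Martin selects the $n+1$ pairs from a larger set by a multi-index. If an index is repeated, then $\Lambda\equiv0$ and his propositions and corollaries hold trivially.

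**Remark 2.2.** The capacity bound requires $L\ge2$, since an affine map cannot take arbitrary values at three collinear points. Reference 1 also allows a fixed injective map $T_0$ at the input and a sigmoid at the output. For that variant, apply the theorem to the pairs $(T_0(x_j),S^{-1}(y_j))$.

## 3. THE LAST HIDDEN LAYER: PROOF OF THE THEOREM

The proof rests on the following lemma.

**Lemma 3.1.** Let $t_0<\dots<t_n$. Let $h_1,\dots,h_n:\mathbf R\to(-1,1)$ be nondecreasing functions with $h_i(t_i)-h_i(t_{i-1})\ge1$, and put $h=[h_1,\dots,h_n]^T$. Then

$$X=\begin{bmatrix}h(t_0)&\cdots&h(t_n)\\ 1&\cdots&1\end{bmatrix}$$

is invertible.

**Proof.** Subtract from each column its predecessor, working from right to left. This turns $X$ into

$$\begin{bmatrix}h(t_0)&D\\ 1&0\end{bmatrix},\qquad D_{ij}=h_i(t_j)-h_i(t_{j-1})\ge0\quad(1\le i,j\le n),$$

so it suffices to show that $D$ is invertible. Each row of $D$ telescopes:

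$$\sum_{j=1}^nD_{ij}=h_i(t_n)-h_i(t_0)<2. \tag{3.1}$$

Since $D_{ii}\ge1$, the other entries of row $i$ sum to less than 1. If $c\neq0$ and $c_i$ is a component of largest modulus, then

$$|(Dc)_i|\ge\Big(D_{ii}-\sum_{j\ne i}D_{ij}\Big)|c_i|>0 .$$

Hence $Dc\ne0$. ////

**Proof of Theorem 2.1(a).** Choose $v\in\mathbf R^{m_0}$ outside the finitely many hyperplanes $(x_i-x_j)^\perp$, $i\ne j$, and set

$$t(x)=(\underbrace{S\circ\cdots\circ S}_{L-2\text{ times}})(v^Tx).$$

The numbers $t_j=t(x_j)$ are distinct. Renumbering the pairs only permutes the columns of $X(p)$, so we may assume $t_0<\dots<t_n$.

If $L=2$, then $t(x)$ is a linear function of the input. If $L>2$, it is computed by a chain of one neuron from each of the layers $1,\dots,L-2$, with weights $v^T,1,\dots,1$. Set all other weights and biases in these layers to zero. In either case, each neuron of layer $L-1$ can compute $S(a\,t(x)+b)$ for any real $a$ and $b$.

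Put $u_\pm=S^{-1}(\pm\tfrac12)$, and let neuron $i$ of that layer compute $h_i(t(x))$, where

$$h_i(t)=S\Big(u_-+(u_+-u_-)\,\frac{t-t_{i-1}}{t_i-t_{i-1}}\Big)\qquad(1\le i\le n). \tag{3.2}$$

This defines $p^*$. The function $h_i$ is increasing, with $h_i(t_{i-1})=-\tfrac12$ and $h_i(t_i)=\tfrac12$. By Lemma 3.1, $X(p^*)$ is invertible. ////

**Proof of Theorem 2.1(b).** As in Reference 1, the conditions $F(x_j)=y_j$ are the columns of the equation $[\,W_L\ \vdots\ \beta_L\,]X(p)=Y$. This gives Equation 2.1, and taking $p=p^*$ gives the capacity bound. ////

The interpolation statement is now proved. The two remaining parts follow from the standard device of counting zeros along lines, for which no novelty is claimed. Another treatment of these measure-zero facts is given by Mityagin (Reference 4).

**Proof of Theorem 2.1(c).** The function $\Lambda$ is continuously differentiable. The columns of $X(0)$ are all equal, so $\Lambda(0)=0\ne\Lambda(p^*)$. Hence $\nabla\Lambda\not\equiv0$.

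The set in question is the union of the Borel sets

$$Z_r=\{p:\Lambda(p)=0,\ \partial_r\Lambda(p)\ne0\}\qquad(1\le r\le\xi).$$

On a line parallel to the $r$th axis, every point of $Z_r$ is an isolated zero of the restriction of $\Lambda$. So $Z_r$ meets each such line in a countable set, and it has measure zero by Fubini's theorem. ////

**Proof of Theorem 2.1(d).** Let $f$ be either $\Lambda$ or $\sum_r(\partial_r\Lambda)^2$. Then $f$ is real analytic on $\mathbf R^\xi$, and by (a) or (c) there is a point $q$ with $f(q)\ne0$. On each line through $q$, the restriction of $f$ is a nonzero analytic function of one variable, so its zeros are countable. Integrating the indicator function of $f^{-1}(0)$ in polar coordinates about $q$ gives zero. ////

**Remark 3.1.** Smoothness cannot replace analyticity in (d). Suppose that $S$ is smooth and is linear near 0, and that $\bar m=(1,2,1)$. For all small $p$, the three points $H_p(x_j)$ are collinear, so $\Lambda$ vanishes on an open set.

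## 4. ONE HIDDEN LAYER AND AFFINELY INDEPENDENT INPUTS

Martin's second technique (Reference 1, Proposition 4.1) is independent of Theorem 2.1. The proof below follows his, but it avoids selecting a basis from among the outputs.

**Proposition 4.1.** Let $L=2$ and $m_2\le m_1$. Suppose that

$$A=\begin{bmatrix}x_1&\cdots&x_k\\1&\cdots&1\end{bmatrix}$$

has rank $k$. Then for any $y_1,\dots,y_k\in\mathbf R^{m_2}$ there are weights with $F(x_j)=y_j$ for $1\le j\le k$.

**Proof.** Let $V$ be a left inverse of $A$, and let $M$ exceed the modulus of every component of every $y_j$. Extend $y_j$ by zeros to a vector $\tilde y_j\in\mathbf R^{m_1}$, and let $Z$ have columns $S^{-1}(\tilde y_j/M)$. Take

$$[\,W_1\ \vdots\ \beta_1\,]=ZV,\qquad W_2=M\,[\,I_{m_2}\ \vdots\ 0\,],\qquad\beta_2=0 .$$

Since $ZVA=Z$, the hidden layer sends $x_j$ to $\tilde y_j/M$. Hence $F(x_j)=y_j$. ////

## 5. COMPARISONS AND AN APPLICATION

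Martin proves the measure-zero statement in (c) with the implicit function theorem, a product-measure computation, and a countable covering. He obtains (a) only under the hypothesis $\nabla\Lambda\not\equiv0$. The later proofs of (a) and its variants are therefore the ones with which Section 3 should be compared. Projecting the inputs onto a line is common to most of them, and keeping the inputs distinct through the early layers appears in Reference 3. The differences lie in the proof of invertibility.

***Steep limits.*** The usual short proof introduces a gain parameter and lets it tend to infinity. One finds the limit of each matrix entry, shows that the limiting matrix is invertible by reducing it to triangular form, and returns to a finite gain by continuity of the determinant. See Huang and Babri (Reference 5) for an argument of this kind with one hidden layer, and Section 4 of Reference 3 for deep nets. Lemma 3.1 works directly with the matrix of the actual net. It needs no parameter, limiting matrix, or continuity argument.

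***Duality.*** Pinkus (Reference 6, Theorem 5.1) shows that no nonzero linear functional on the data annihilates all neurons, using the theory behind the density theorem. Constantinescu and Popescu (Reference 7) use smoothing, differentiation, and a Vandermonde system instead. These proofs cover many more activation functions than Martin's class. They need more analysis, and they do not exhibit the hidden weights.

***Diagonal dominance at large gain.*** The closest earlier argument is that of Llanas and Sainz (Reference 2), described here from memory. The use of one neuron for each gap, of consecutive differences, and of diagonal dominance should be credited to them. They bound the off-diagonal entries one at a time by the tails of the sigmoid, so the neurons must be within order $1/n$ of saturation. A recent construction of Gugat with two hidden layers also bounds the entries one at a time, and its gain condition involves the number of points (Reference 8, Theorem 2).

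Equation 3.1 replaces these estimates, and the choice of a large gain, by one telescoping sum. It is the reason that the fixed levels $\pm\frac12$ suffice for every $n$ and every $S$. We have not seen this step elsewhere. The last inequality in the proof of Lemma 3.1 is the classical Levy–Desplanques argument.

As a result, parts (a) and (b) use no analysis at all. Their proofs remain valid word for word over any ordered field.

The argument also bounds the output weights, which is relevant to Martin's interest in small weights.

**Proposition 5.1.** In the proof of Theorem 2.1(a), take $u_\pm=S^{-1}(\pm\frac34)$, and keep the pairs numbered so that $t_0<\dots<t_n$. Then, in any norm, the columns $w_1,\dots,w_n$ of the matrix $W_L$ given by Equation 2.1 satisfy

$$\sum_{i=1}^n\|w_i\|\le\sum_{j=1}^n\|y_j-y_{j-1}\| .$$

**Proof.** Lemma 3.1 still applies. Now $D_{ii}=\frac32$, and Equation 3.1 gives $\sum_{j\ne i}D_{ij}<\frac12$. Since $y_j-y_{j-1}=\sum_iD_{ij}w_i$,

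$$\sum_j\|y_j-y_{j-1}\|\ge\sum_j\Big(D_{jj}\|w_j\|-\sum_{i\ne j}D_{ij}\|w_i\|\Big)=\sum_i\Big(D_{ii}-\sum_{j\ne i}D_{ij}\Big)\|w_i\|\ge\sum_i\|w_i\| .$$

This is the required bound. ////

The bound concerns only $W_L$. The slopes in Equation 3.2 are large when consecutive values $t_j$ are close.

## 6. SUMMARY

A net with $L\ge2$ and a strictly increasing activation function onto $(-1,1)$ interpolates through any $m_{L-1}+1$ points with distinct inputs. To construct it, order the inputs along a line and let the $i$th neuron of the last hidden layer rise from $-\frac12$ to $\frac12$ across the $i$th gap. That increment exceeds all the other increments of the neuron combined, so the linear system for the last layer is nonsingular. For real analytic activation functions, this one example shows that almost every choice of hidden weights also works for the given inputs.
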